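# Exact Propagation of Moments in Mixed Graphical Models: Strong Triangulation Is Needed Only Upstream of Continuous Evidence

Claude

*Autonomous unpublished manuscript*

Lauritzen's propagation theorem gives exact probabilities, means, and variances in a conditional Gaussian (CG) network, provided that the junction tree has a strong root. Such a tree can be exponentially larger than an ordinary one. We replace this hypothesis by a weaker one, which concerns only the unobserved continuous ancestors of the observed continuous variables: the discrete boundary of each connected block of these must lie in one universe. For discrete evidence the condition is void. Under it, local propagation gives the exact posterior moments up to any order $k$ in every universe. With at most $q$ continuous variables per universe, the work per discrete cell is $(k+1)^q$ times a polynomial in $k$ and $q$. Three lower bounds accompany the result. For every graph, a block whose boundary has $N$ cells forces $N-1$ exponentials or logarithms on any exact program, for suitable parameter values. At bounded treewidth this determines when polynomially many elementary operations suffice. Across a continuous separator, our messages have the least possible worst-case dimension among continuous one-way summaries. Finally, when the junction tree is a chain, the base $k+1$ improves to $1/[2\sin\{\pi/(4k+6)\}]$, which is optimal under the strong exponential time hypothesis.

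KEY WORDS: Bayesian network; CG distribution; Junction tree; Local computation; Lower bound; Weak marginal.

Exact local computation in networks with discrete and Gaussian variables rests on Theorem 1 of Lauritzen (1992), which assumes a strong root. The later schemes of Lauritzen and Jensen (2001), Cowell (2005), and Madsen (2006) improve numerical stability, deliver mixture densities, and exploit irrelevant variables, but they retain strong triangulation. Lerner, Segal, and Koller (2001) described it as a major but unavoidable limitation, and Lerner and Parr (2001) proved that inference with continuous evidence is NP-hard even in polytrees. Ordinary junction trees have been used for approximate inference; see Boura and Peharz (2026) for a recent method.

The following fictitious problem shows what is at stake and will serve as our example.

> A liquid is led through a line of $n$ treatment units, then back through the same units, and so on, $r$ times in all. Each unit is intact or defective, and the states $F_1,\dots,F_n$ form a Markov chain. At every passage the concentration of a pollutant is multiplied by a factor that depends on the state of the unit, and noise is added. Some units have been inspected, and the concentration at the inlet has been measured. The mean and variance at the outlet are wanted.

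A junction tree with a strong root must here contain a table with $2^n$ cells. For $r=1$ one can use instead the moment recursions for jump linear systems (Costa, Fragoso, and Marques 2005). For $r\ge2$ a recursion that follows the liquid must remember all $n$ states. Our scheme solves the problem exactly, in time linear in $n$ for each fixed $r$.

We start from the familiar fact that a linear regression maps polynomials to polynomials of no higher degree. This underlies path analysis (Wright 1934), the symbolic moment calculations of Bartocci, Kovács, and Stankovič (2020), and the cubature rules of Filipović, Larsson, and Pulido (2020). Our contribution is a local algebra for such moments that works in any junction tree, its combination with continuous evidence, and the lower bounds.

Sections 1 and 2 introduce the model and the condition that replaces the strong root. Section 3 develops the algebra, and Section 4 proves the propagation theorem. Section 5 contains the lower bounds, and we close with the limitations of the method.

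## 1. CG NETWORKS AND EVIDENCE

A *CG network* is a directed acyclic graph on a set $V=\Delta\cup\Gamma$ of discrete and continuous variables, with no arrow from $\Gamma$ to $\Delta$. Each discrete variable has finitely many states, at least two, and a table of conditional probabilities. A configuration of discrete variables is a *cell*. Given the cell $I=i$, the continuous variables satisfy

$$Y_v=\sum_u\beta_{vu}(i)Y_u+\varepsilon_v,\qquad \varepsilon_v\sim\mathcal N(\alpha_v(i),\gamma_v(i)).\tag{1}$$

The sum is over the continuous parents of $v$, the errors are independent, and $\gamma_v(i)>0$. The coefficients depend on $i$ only through the discrete parents of $v$. The *family* of $v$ consists of $v$ and its parents.

A *junction tree* $T$ is a tree of subsets of $V$, called *universes*, such that every family lies in some universe and the universes containing any given $v$ form a subtree $T_v$. The intersection of two neighbors is their *separator*.

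The *evidence* $e$ consists of values for a set $O\subseteq\Gamma$ of *observed* variables and, for each universe, an indicator function on its cells. The variables in $\Gamma\setminus O$ are *free*. Inserting the observed values in the joint density and multiplying by the indicators gives a function $f(i,y)$ of the discrete and free variables. Its total mass $f(e)$ is assumed positive.

A universe $R$ is a *strong root* if, for all neighbors $A,B$ with $A$ nearer to $R$, either $A\cap B\subseteq\Delta$ or $B\setminus A\subseteq\Gamma$. Lauritzen's theorem says that in a locally consistent tree of CG potentials with a strong root, each universe holds its correct *weak marginal*. This consists of the probabilities of its cells and, given each cell, the means and covariances of its continuous variables.

Throughout, $M$ is the number of variables plus the number of universes. Each universe has at most $d$ cells and at most $q\ge1$ continuous variables. Unless otherwise stated we count *elementary operations* on real numbers: arithmetic, roots, exponentials, and logarithms.

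## 2. JUNCTION TREES THAT COVER THE EVIDENCE

Call a set $\Lambda$ of free variables *closed* if it contains every free parent of every vertex in $\Lambda\cup O$. The smallest closed set consists of the free variables with a descendant in $O$. We call these *upstream*, and $\Lambda$ denotes this set unless we say otherwise.

Link two members of $\Lambda$ if both belong to the family of some vertex in $\Lambda\cup O$. The resulting connected components are the *blocks*. For a block $U$, let $O_U$ be the set of observed vertices with a parent in $U$. The *boundary* $\partial U$ is the set of discrete parents of vertices in $U\cup O_U$, and $N_U$ is its number of cells.

**Definition 1.** A junction tree *covers the evidence* if the boundary of each block is contained in some universe.

If no observed variable has a free parent, there are no blocks, and every junction tree covers the evidence. This includes all purely discrete evidence.

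**Proposition 1.**

(a) A junction tree with a strong root covers any evidence.

(b) If $T$ covers the evidence, then for each block $U$ some universe $R_U$ both meets $U$ and contains $\partial U$.

(c) Let $T$ be any junction tree with at most $w$ variables per universe, and let $N$ bound all the $N_U$ and the numbers of states. By adding discrete variables to its universes, $T$ can be made to cover the evidence with $d\le N^w$.

*Proof.* Linked vertices have intersecting subtrees. Hence the union $T_U$ of the $T_u$, $u\in U$, is a subtree, and each of its separators meets $U$. Every $\delta\in\partial U$ shares a family with a member of $U$, so $T_\delta$ meets $T_U$.

For (a), no separator in $T_U$ is purely discrete. Along each edge of $T_U$, the discrete variables of the universe farther from the root therefore belong to the nearer one. Thus the universe of $T_U$ nearest the root contains $\partial U$.

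For (b), the subtrees $T_U$ and $T_\delta$, $\delta\in\partial U$, intersect pairwise. Pairwise intersecting subtrees of a tree have a common vertex.

For (c), add $\partial U$ to every universe of $T_U$, for each $U$. The universes containing $\delta$ still form a subtree. Each original variable of a universe contributes a factor of at most $N$ to its number of cells. ∎

The proof applies to any closed set. For the set of all free variables, (a) is essentially an observation of Lerner et al. (2001), and it accounts for the $2^n$ cells in our example.

The example has no upstream variables. We may therefore use the chain whose $j$th universe contains $F_{j-1}$, $F_j$, and the concentrations entering or leaving unit $j$. Then $d\le4$ and $q\le2r$. An additional measurement after unit $j\ge2$ on the first pass creates one block, with boundary $\{F_1,\dots,F_j\}$.

## 3. MOMENT POTENTIALS AND THEIR OPERATIONS

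Fix an order $k\ge1$, delete the observed variables from the universes, and number the free variables $1,2,\dots$. The numbering will be chosen in Section 4.1. For an integer vector $x$ indexed by the free variables, write $z^x=\prod_v z_v^{x_v}$, where the $z_v$ are indeterminates, and define the *tail sums*

$$s_t(x)=\sum_{v\ge t}x_v .$$

Let $C$ be a set of variables and $H$ a subset of its free variables. Denote by $X(C,H)$ the set of vectors $x$ that vanish outside $C$ and satisfy

$$x_v\ge0\ \ (v\in H),\qquad x_v\le0\ \ (v\notin H),\qquad 0\le s_t(x)\le k\ \text{ for all }t.\tag{2}$$

**Definition 2.** A *moment potential* with domain $C$ and *head* $H$ assigns to each cell $i_C$ a real Laurent polynomial

$$\psi(i_C;z)=\sum_{x\in X(C,H)}\psi(i_C,x)\,z^x .$$

When the head contains all free variables of $C$, we call it *full*. The exponents are then the vectors $m\ge0$ with $|m|=\sum_v m_v\le k$, and the potential has the format of a table of moments. Negative exponents will record how moments depend on variables whose regressions are stored elsewhere in the tree. The term head is borrowed from Lauritzen and Jensen (2001).

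### 3.1 Multiplication and Marginalization

Let $\psi_1,\psi_2$ have domains $C_1,C_2$ and disjoint heads $H_1,H_2$. Their *product* $\psi_1*\psi_2$ has domain $C_1\cup C_2$ and head $H_1\cup H_2$. It is formed cell by cell, by multiplying the polynomials and deleting all terms with exponent outside $X(C_1\cup C_2,H_1\cup H_2)$.

The *marginal* $\psi^{\downarrow S}$ on $S\subseteq C$ has head $H\cap S$. It is formed by summing over the discrete variables outside $S$ and keeping the terms whose exponents vanish outside $S$.

**Lemma 1.** In a product of potentials with pairwise disjoint heads, the deletion may be made once, at the end. In particular, the product is associative and commutative. Marginals may be taken in stages, and for $C_1\subseteq S\subseteq C_1\cup C_2$,

$$(\psi_1*\psi_2)^{\downarrow S}=\psi_1*\psi_2^{\downarrow S\cap C_2}.\tag{3}$$

*Proof.* Choose one exponent from each factor, and suppose that their sum $x$ satisfies (2) for the union of the heads. Let $x'$ be the sum over some of the factors, and let $H'$ be the union of their heads. All the chosen exponents have nonnegative tail sums, so $0\le s_t(x')\le s_t(x)\le k$. For $v\notin H'$ we have $x'_v\le0$. For $v\in H'$ the remaining factors have nonpositive exponents at $v$, so $x'_v\ge x_v\ge0$. Thus no intermediate deletion removes a contribution to a surviving term.

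Marginalization in stages is immediate. In (3), the factor $\psi_1$ does not involve the discrete variables being summed out. Moreover, an exponent of the product vanishes outside $S$ exactly when the exponent taken from $\psi_2$ does. For such exponents the two sides impose the same conditions (2). ∎

These are the axioms of Shenoy and Shafer (1990). Weak marginalization of CG potentials violates (3), which is why Lauritzen's proof needs a strong root.

### 3.2 Size and Cost

Put

$$\lambda_k=\frac1{2\sin\{\pi/(4k+6)\}} .$$

Thus $\lambda_1\approx1.618$ is the golden ratio, and $\lambda_2\approx2.247$.

**Lemma 2.** Suppose that $C$ has $r\ge1$ free variables.

(a) We have $|X(C,H)|\le(k+1)^{1/2}\lambda_k^r$. If these variables, in decreasing order, lie alternately inside and outside $H$, then $|X(C,H)|$ has exact order $\lambda_k^r$ for fixed $k$.

(b) A product of two potentials, with resulting domain $C$, can be formed in $O(k^2r^2(k+1)^r)$ operations per cell.

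*Proof.* (a) Read the variables in decreasing order. The tail sums form a walk in $\{0,\dots,k\}$ that starts at 0, cannot fall at a variable in $H$, and cannot rise at any other. Such walks correspond one to one to the members of $X(C,H)$.

Let $L_{ab}=1$ for $0\le a\le b\le k$, and $L_{ab}=0$ otherwise. The number of walks is the sum of row 0 in a product of $r$ matrices, each equal to $L$ or its transpose $L'$. It is therefore at most $(k+1)^{1/2}\|L\|^r$, where $\|L\|$ is the spectral norm.

The matrix $L'L$ has the positive entries $1+\min(a,b)$. Its inverse is tridiagonal, with diagonal $(2,\dots,2,1)$ and adjacent entries $-1$. The positive vector with coordinates $\sin\{(a+1)\pi/(2k+3)\}$ is an eigenvector of this inverse, with eigenvalue $\lambda_k^{-2}$. By the Perron–Frobenius theorem, $\|L\|=\lambda_k$, and every entry of $(LL')^p$ has exact order $\lambda_k^{2p}$. Both assertions follow.

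(b) We use the grading device of Björklund, Husfeldt, Kaski, and Koivisto (2007). Replace each exponent by its $r$ tail sums, a change that is additive and injective. The factors become polynomials in $w_1,\dots,w_r$ of degree at most $k$ in each variable. It suffices to find the terms of their product in which no exponent exceeds $k$.

Split the factors into homogeneous parts and evaluate these on the grid $\{0,\dots,k\}^r$. From these values form, for each $j\le kr$, the values of the part of degree $j$ of the product, and interpolate. Interpolation reduces this part modulo the polynomials $w_l(w_l-1)\cdots(w_l-k)$. A monomial with an exponent above $k$ is thereby replaced by terms of lower total degree. The terms of degree $j$ in the interpolant are thus exactly those wanted.

There are $O(kr)$ evaluations and interpolations, each costing $O(kr(k+1)^r)$ when done one coordinate at a time. The products cost $O(k^2r^2)$ per grid point. ∎

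### 3.3 The Potential of a Regression

Suppose that the free variables satisfy equations of the form (1), with every regressor numbered before its response. To the equation for $v$ we attach the *vertex potential*

$$\psi_v(i;z)=\sum_{j=0}^k z_v^{\,j}\,E\Big\{\Big(\varepsilon_v+\sum_u\beta_{vu}(i)z_u^{-1}\Big)^{j}\ \Big|\ I=i\Big\}.\tag{4}$$

Its domain consists of the variables in the equation, and its head is $\{v\}$. Conditions (2) hold, because the negative exponents accompanying $z_v^j$ occur before $v$ and have total size at most $j$.

**Lemma 3.** The product of all the vertex potentials is

$$\sum_{m\ge0,\ |m|\le k}E(Y^m\mid I=i)\,z^m .$$

*Proof.* Fix $i$, and let $P_v$ be the ordinary product $\psi_1\cdots\psi_v$, with $P_0=1$. We show by induction that $z^m$ has coefficient $E(Y^m)$ in $P_v$ whenever $m\ge0$ is supported on $\{1,\dots,v\}$ and $|m|\le k$. Write

$$E(Y_v^{m_v}\mid Y_1,\dots,Y_{v-1})=\sum_{a\ge0,\ |a|\le m_v}c_aY^a,$$

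and let $m'$ be $m$ with its $v$th coordinate set to 0. The part of $\psi_v$ of degree $m_v$ in $z_v$ is $z_v^{m_v}\sum_a c_az^{-a}$, and $z_v$ does not occur in $P_{v-1}$. Since $|m'+a|\le k$, the coefficient sought is $\sum_a c_aE(Y^{m'+a})=E(Y^m)$. Lemma 1 completes the proof. ∎

## 4. PROPAGATION IN THE JUNCTION TREE

### 4.1 Entering the Evidence

We first express the posterior distribution by new regressions. This is ordinary Gaussian elimination, as in Shachter and Kenley (1989) and Cowell (2005), except that each block uses its own root.

**Lemma 4.** If $T$ covers the evidence, then in $O(Mdq^3)$ operations one can find a numbering of the free variables and a factorization

$$f(i,y)=\prod_C p_C(i_C)\prod_{v\text{ free}}g_v .\tag{5}$$

Here $p_C$ is a nonnegative table on the universe $C$. Each $g_v$ is the density of a regression of the form (1) of $v$ on earlier variables, and all the variables it involves lie in one universe.

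*Proof.* Multiply the discrete probability tables and the indicators into the $p_C$. Do the same with the densities of observed vertices that have no free parent. Free vertices outside $\Lambda$ keep their regressions, with the observed values inserted.

The remaining factors are grouped by blocks. For a block $U$ they are the densities of the vertices in $U\cup O_U$, and they involve only $y_U$ and $i_{\partial U}$. For each cell their product is integrable in $y_U$, since the densities from $U$ integrate to 1 and those from $O_U$ are bounded.

Put each of these factors in a universe containing its family. This universe belongs to $T_U$. Process $T_U$ from the leaves towards the universe $R_U$ of Proposition 1(b). At a universe $B$, multiply the factors of this block that are present. The result has the form

$$\exp\{g(i)+h(i)'y-y'K(i)y/2\}.$$

Now eliminate in turn each $v\in U\cap B$ that is absent from the next universe towards $R_U$. At $R_U$ itself, eliminate all remaining members of $U$.

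Such a variable occurs in no other factor awaiting elimination. The product of these factors remains integrable, so $K_{vv}>0$. Completing the square splits the factor at $B$ into its integral over $y_v$ and the density $g_v$ of

$$\mathcal N\Big(\big(h_v-\textstyle\sum_{u\ne v}K_{vu}y_u\big)/K_{vv},\ 1/K_{vv}\Big).$$

Set $g_v$ aside and continue with the integral.

The discrete variables of the factor left at $B$ lie in $B\cap\partial U$. They also lie in $R_U$, and hence in the next universe, to which the factor can therefore be passed. At $R_U$ only a positive table on $\partial U$ is left, and we multiply it into $p_{R_U}$.

Number the members of $\Lambda$ in reverse order of elimination. Follow them by the other free variables, with parents before children. Inserting a density or eliminating a variable costs $O(dq^2)$. So does passing a factor, and each universe meets at most $q$ blocks. ∎

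Assign each $g_v$ to a universe containing its variables, and form its vertex potential (4). Regard $p_C$ as a potential with domain $C$ and empty head. Let $\psi_C$ be its product with the vertex potentials assigned to $C$. The heads of the $\psi_C$ are disjoint, and their product $\Psi$ plays the role of the joint system belief.

### 4.2 Passing Messages

Each separator carries one message in each direction. We call the tree *locally consistent* if, for all neighbors $A$ and $B$,

$$\mu_{A\to B}=(\psi_A*\mu_{A_1\to A}*\cdots*\mu_{A_l\to A})^{\downarrow A\cap B},\tag{6}$$

where $A_1,\dots,A_l$ are the neighbors of $A$ other than $B$. This state is reached by applying (6) first towards an arbitrary universe and then away from it. The *belief* $b_C$ is the product of $\psi_C$ and all messages arriving at $C$.

In the example, let $r=k=2$. The last unit turns a concentration $Y_a$ into $Y_b$, and then $Y_b$ into $Y_c$. Each passage has factor $\theta=\theta(F_n)$ and noise $\mathcal N(0,\gamma)$. Then

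$$\psi_b=1+\theta z_b/z_a+z_b^2(\gamma+\theta^2/z_a^2),$$

and similarly for $\psi_c$. The last universe sends the message

$$1+E(\theta^2)\,z_c/z_a+E(\theta^4)\,z_c^2/z_a^2+\gamma E(1+\theta^2)\,z_c^2,$$

if this unit has not been inspected. The expectations are conditional on $F_{n-1}$. The message gives the moments of what returns as polynomials in what was sent.

We can now prove the main result.

**Theorem 1.** Let $T$ be a junction tree for a CG network, covering the evidence and initialized as in Section 4.1. If $T$ is locally consistent, then every universe $C$ has belief

$$b_C(i_C;z)=f(e)\sum_m E\big(Y^m\,1\{I_C=i_C\}\mid e\big)\,z^m,\tag{7}$$

where $m\ge0$ ranges over the vectors on the free variables of $C$ with $|m|\le k$. Furthermore:

(a) A message across a separator with $r$ free variables has at most $(k+1)^{1/2}\lambda_k^r$ coefficients per cell.

(b) Initialization and the computation of all beliefs take $O(Mdk^2q^2(k+1)^q)$ operations.

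(c) If $T$ is a chain and $k$ is fixed, then $O(Mdq^k\lambda_k^q)$ operations suffice.

*Proof.* Integration of (5) gives $\prod_C p_C(i_C)=f(e)P(I=i\mid e)$. Given $e$ and a cell of positive probability, the free variables follow the regressions $g_v$. By Lemma 3,

$$\Psi(i;z)=f(e)\sum_{m\ge0,\ |m|\le k}E\big(Y^m\,1\{I=i\}\mid e\big)\,z^m .$$

The right side of (7) is therefore $\Psi^{\downarrow C}$.

Let $\Psi_{A\to B}$ be the product of the $\psi_C$ over the universes on $A$'s side of the edge between $A$ and $B$. We claim that $\mu_{A\to B}$ is its marginal on $A\cap B$, and use induction on the number of these universes. We have

$$\Psi_{A\to B}=\psi_A*\Psi_{A_1\to A}*\cdots*\Psi_{A_l\to A}.$$

By the junction property, the domain of $\Psi_{A_j\to A}$ meets the domains of the other factors in exactly $A_j\cap A$. When we marginalize to $A$, equation (3) and the induction hypothesis let us replace these factors, one at a time, by the messages $\mu_{A_j\to A}$. Further marginalization to $A\cap B$ proves the claim. The same calculation with all neighbors of $C$ gives $b_C=\Psi^{\downarrow C}$.

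Part (a) is Lemma 2(a). For (b), list the incoming messages at each universe and store the products of all initial and all final segments of the list. The number of multiplications there is then proportional to the number of neighbors and assigned vertices. In all there are $O(M)$ multiplications and marginalizations, and Lemmas 2(b) and 4 give the bound.

For (c), do not form $\psi_C$. Instead multiply the incoming message by $p_C$ and then by the vertex potentials, one at a time. Per cell, a vertex potential has $O(q^k)$ terms and each partial product has $O(\lambda_k^q)$ terms, so direct multiplication meets the bound. The belief needs one more multiplication, by the opposite message. It has only $O(q^k)$ coefficients per cell, each a sum of $O(\lambda_k^q)$ products. ∎

The constant terms in (7) sum to $f(e)$. For $k=2$, normalization thus gives the exact weak marginal of every universe. By Proposition 1(a), the theorem applies whenever Lauritzen's does.

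His polynomial dependence on $q$ is also recovered when a strong root exists. Apply Lemma 4 with the closed set of all free variables, taking $R_U$ as in the proof of Proposition 1(a), and assign each $g_v$ to the universe where it was formed. Inward messages then have empty heads and are computed from the $p_C$ alone. Outward messages have full heads, and these stay full if the vertex potentials are multiplied in by increasing number. For fixed $k$, every table has $O(q^k)$ entries per cell.

## 5. LOWER BOUNDS

### 5.1 The Boundary of a Block

Definition 1 requires a table with $N_U$ cells for each block. We show that this cost is unavoidable in every graph, without any hypothesis from complexity theory.

A *program* is a finite computation tree that uses elementary operations, comparisons, and arbitrary real constants. The constants allow unlimited precomputation from the parameters of the network. Grigoriev, Singer, and Yao (1995) studied similar programs for algebraic functions.

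**Theorem 2.** Fix the graph and state spaces of a CG network, a set $O$, a block $U$, and a state $j$ of some $\delta\in\partial U$. There are parameter values and a vertex $o^*\in O$ with the following property. Let the evidence be $Y_{o^*}=t$ and $Y_o=0$ for all other $o\in O$. Any program that computes $P(I_\delta=j\mid e)$ for all $t$ in an open interval performs, for some $t$, at least $N_U-1$ exponentials and logarithms.

*Proof.* Let the discrete variables be independent and uniform, and let all intercepts be 0. Put $W=U\cup O_U$. Take $\beta=1$ on arrows from $U$ to $W$, and $\beta=0$ on all other arrows between continuous vertices. Outside $W$, let the variances be 1. Choose the variances $\gamma_v(i)$, one for each $v\in W$ and each cell of its discrete parents, to be positive and algebraically independent over $\mathbb Q$. Pick any $o^*\in O_U$.

Given a cell $i$ of $\partial U$, the vector $Y_{O_U}$ is centered Gaussian with covariance

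$$\Sigma_i=\sum_{v\in W}\gamma_v(i)a_va_v' .$$

Here $a_o$ is the unit vector at $o$, and $a_u(o)$ counts the directed paths from $u\in U$ to $o$ that stay in $U$ until their last step. The other observed variables are independent of $(I,Y_{O_U})$.

Join $u\in U$ to $o\in O_U$ when $a_u(o)>0$. No vertex is isolated. Two linked members of $U$ lie in the family of some $v\in W$. Both are joined to $v$ if $v$ is observed, and otherwise to every $o$ joined to $v$. This bipartite graph is therefore connected.

We use a standard argument on connected matroids to show that $Q(\gamma)=\det\sum_{v\in W}\gamma_va_va_v'$ is irreducible. By the Cauchy–Binet formula, $Q$ is homogeneous and has degree at most 1 in each variable. It contains the monomial $\prod_o\gamma_o$. Whenever $a_u(o)>0$, it also contains the monomial obtained from this by replacing $\gamma_o$ with $\gamma_u$. In particular, $Q$ involves all its variables. In a factorization of $Q$ into two factors, these are homogeneous and involve disjoint sets of variables. All monomials of $Q$ then have the same degree in the first set, so joined vertices belong to the same set. By connectedness, one factor is constant.

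Regard the variances for a moment as indeterminates. The polynomials $Q_i=\det\Sigma_i$ are irreducible, and distinct cells give distinct sets of variables. The function $\rho_i=(\Sigma_i^{-1})_{o^*o^*}/2$ has denominator $Q_i$ and a nonzero numerator of smaller degree. If we clear denominators in a rational linear relation among the $\rho_i$, divisibility by $Q_i$ forces the coefficient of $\rho_i$ to vanish. At the chosen variances, the numbers $\rho_i$ are thus linearly independent over $\mathbb Q$.

The posterior probability of the cell $i$ is proportional to

$$\omega_i(t)=Q_i^{-1/2}\exp(-\rho_it^2).$$

Distinct monomials in the $\omega_i$ have distinct exponential rates in $t^2$. Hence the $\omega_i$ are algebraically independent over $\mathbb R(t)$. The output of the program is $\pi=\sum_{i\in A}\omega_i/\sum_i\omega_i$, where $A=\{i:i_\delta=j\}$ is a nonempty proper set of cells.

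By shrinking the interval finitely often, we may assume that the program follows a single branch and that all its intermediate values are analytic in $t$. Let $K$ be the field these values generate over $\mathbb R(t)$. By the chain rule, $K$ is closed under differentiation. Its transcendence degree over $\mathbb R(t)$ is at most the number of exponentials and logarithms on the branch. It thus suffices to show that $K$ contains all ratios $\omega_i/\omega_{i'}$.

Call two cells equivalent if their ratio lies in $K$. The $\omega_i$ of inequivalent cells are linearly independent over $K$, by the following classical argument of differential algebra. Take a shortest relation and divide by its first term, obtaining $1+\xi_2+\dots+\xi_l=0$. The logarithmic derivative of each $\xi_h$ lies in $K$, so differentiation gives a shorter relation, which must be trivial. Then $\xi_2$ is constant, and the first two cells are equivalent, a contradiction.

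Since $\pi\in K$, the relation $\sum_i\{1_A(i)-\pi\}\omega_i=0$ must now hold separately on each equivalence class $J$. This means that

$$\sum_{i\in J\cap A}\omega_i\sum_{i'\notin A}\omega_{i'}=\sum_{i\in A}\omega_i\sum_{i'\in J\setminus A}\omega_{i'} .$$

Comparing the coefficients of $\omega_i\omega_{i'}$ shows that $i\in J$ if and only if $i'\in J$, for all $i\in A$ and $i'\notin A$. Hence there is only one class. ∎

**Corollary 1.** Consider any class of CG network graphs with observed sets $O$. Suppose that the state spaces are bounded, and that each graph comes with a junction tree of at most $|V|$ universes of bounded size. Then exact posterior probabilities, means, and variances of single variables can be computed, for all parameters and evidence values, in polynomially many elementary operations if and only if the numbers $N_U$ are bounded by a polynomial in $|V|$.

*Proof.* Sufficiency follows from Proposition 1(c) and Theorem 1. Necessity follows from Theorem 2. ∎

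In the example, predicting the outlet takes linear time. Once the outlet is measured, exact diagnosis of a single unit can require $2^n-1$ exponentials and logarithms, if the noise variances are allowed to depend on the states.

### 5.2 The Size of a Message

Let $S=\{1,\dots,r\}$ be a set of continuous variables, and let $H\subseteq S$. A *sender* consists of a discrete variable with any number of states, together with regressions of the members of $H$ on earlier variables. The parameters of these regressions may depend on the discrete variable. A *receiver* consists of a second, independent discrete variable and similar regressions for the members of $S\setminus H$ and for a further variable $r+1$. Together they form a network with two universes and separator $S$. There is no evidence.

**Theorem 3.** The array of values $E(Y_{r+1}^k)$, indexed by senders and receivers, has rank $|X(S,H)|$. Any real vector that depends continuously on the sender's parameters and determines this moment for every receiver has at least $|X(S,H)|-1$ coordinates.

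*Proof.* Write $X=X(S,H)$. By Theorem 1,

$$E(Y_{r+1}^k)=\sum_{x\in X}\mu(x)\nu(x),$$

where $\mu$ is the sender's message and $\nu$ depends only on the receiver. The rank is thus at most $|X|$.

A nonsingular submatrix remains nonsingular under small perturbations, so for the converse we may use zero variances. Let the coefficients be independent of the discrete variables. Regress members of $H$ only on variables outside $H$, and all other variables only on members of $H$. Write $\ell_v=\alpha_v+\sum_{u<v}\beta_{vu}y_u$. Then

- $\mu(x)$ is the coefficient of $\prod_{b\in S\setminus H}y_b^{-x_b}$ in $\prod_{a\in H}\ell_a^{x_a}$;
- $\nu(x)$ is the coefficient of $\prod_{a\in H}y_a^{x_a}$ in $\ell_{r+1}^k\prod_{b\in S\setminus H}\ell_b^{-x_b}$.

Both are polynomials in the parameters with nonnegative coefficients. Each is nonzero if every required factor $y_u$ can be drawn from its own copy of some $\ell_v$ with $v>u$. Make these choices in decreasing order of $u$. After position $t$, the number of unused copies with $v\ge t$ is $s_t(x)$ in the first case and $k-s_t(x)$ in the second. By (2), the choices are possible.

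Any monomial of $\mu(x)$ determines $x$, by a count of the subscripts of its parameters, and the same holds for $\nu(x)$. Each of the two families of polynomials is therefore linearly independent. We can thus choose $|X|$ senders and $|X|$ receivers that give a nonsingular submatrix.

Finally, mix these senders by means of the discrete variable. Distinct mixing probabilities give distinct rows of the array. The summarizing vector is then a continuous injection on an open simplex of dimension $|X|-1$, and invariance of domain gives the bound. ∎

Our message has constant term 1 in this setting, so it attains the bound exactly. For $k=2$, alternating heads, and $r=1,\dots,5$, the sizes are $3,6,14,31,70$. A CG potential has $3,6,10,15,21$ parameters. From $r=3$ onward it is in general too small to serve as an exact one-way message.

### 5.3 The Cost on a Chain

The *strong exponential time hypothesis* (SETH), which originates with Impagliazzo and Paturi (2001), states the following. For every $\eta>0$ there is a $\kappa$ such that satisfiability of formulas with $n$ variables and clauses of length at most $\kappa$ cannot be decided in time $O(2^{(1-\eta)n})$.

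In this subsection we count bit operations. For rational parameters and no evidence, the numbers formed in Theorem 1(c) have polynomial length, so that bound holds up to a polynomial factor. Our reduction groups variables as in Lokshtanov, Marx, and Saurabh (2018). Curticapean, Lindzey, and Nederlof (2018) likewise turned a rank bound into a time bound.

**Theorem 4.** Fix $k\ge1$ and $1\le c<\lambda_k$. Under SETH, no algorithm computes the $k$th moment of a variable in a CG network with rational parameters in time $c^q$ times a polynomial in the input length. This holds even when there is no evidence, the discrete variables are independent, and the junction tree is a given chain with at most one discrete variable per universe.

*Proof.* Call $(m_1,\dots,m_{2p})$ a *codeword* if its entries are nonnegative integers and the vector with entries $(-1)^jm_j$ has total 0 and all tail sums in $[0,k]$. In the notation of Lemma 2, the number of codewords is entry $(0,0)$ of $(LL')^p$, which has order $\lambda_k^{2p}$. We can therefore fix $p$ and $b$ so that there are at least $2^b$ codewords and $c^{2p}<2^b$.

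Take a formula with $n$ variables and $h$ clauses of length at most $\kappa$. Divide the variables into $\lceil n/b\rceil$ groups of size at most $b$. Give each group $2p$ consecutive *lanes*, making $r=2p\lceil n/b\rceil$ lanes in all. Represent the truth assignments of each group by distinct codewords.

Let $J_l$ be the set of lanes of the groups occurring in clause $l$, so that $|J_l|\le2p\kappa$. For $m\in\{0,\dots,k\}^{J_l}$, put $\chi_l(m)=1$ if $m$ represents assignments to these groups that satisfy the clause, and $\chi_l(m)=0$ otherwise. Inversion of a Vandermonde matrix in each coordinate gives rational weights $w_l$ with

$$\chi_l(m)=\sum_{\theta\in\{1,\dots,k+1\}^{J_l}}w_l(\theta)\,\theta^m.\tag{8}$$

We build a treatment line with one unit per clause, at first without noise. Odd lanes run from left to right and even lanes from right to left. The state of unit $l$ is a vector $\theta$ as in (8). On each lane $j\in J_l$, the unit creates a new variable equal to $\theta_j$ times the preceding one. Other lanes bypass it. Let $A_j$ and $Z_j$ be the first and last variables of lane $j$. Then $Z_j=\Theta_jA_j$, where $\Theta_j$ is the product of the multipliers on that lane. Set

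$$A_j=1+\sum_{u<j,\ j-u\text{ odd}}Z_u\quad(j=1,\dots,r+1),\qquad Y=A_{r+1}.$$

This network is acyclic. Each end of the line gives a universe containing the $r$ variables at that end, and $Y$ is added at the left. Each unit gives a universe containing its state and the lane variables on its two sides. These universes form a junction tree that is a chain, with $q\le r+2p\kappa$.

Repeated substitution expresses $Y$ as the sum of the products $\Theta_{j_1}\Theta_{j_2}\cdots$ over all sequences $j_1>j_2>\cdots$ that are alternately even and odd, starting with even. The empty sequence is included. Hence

$$Y^k=\sum_{m\in\{0,\dots,k\}^r}c_m\Theta^m,\qquad c_m\ge0 .$$

If $m$ is a concatenation of codewords, then $c_m>0$. Indeed, its walk of tail sums is the sum of the $k$ indicator walks $1\{s_t\ge a\}$, $a=1,\dots,k$. The jumps of each indicator walk form one of the alternating sequences, and exactly $m_j$ of these walks jump at $j$.

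Now sum $Y^k$ over the states of all units with weights $\prod_lw_l$. By (8), the result is

$$\sigma=\sum_m c_m\prod_l\chi_l(m_{J_l}),$$

which is positive exactly when the formula is satisfiable.

To obtain $\sigma$ from genuine CG networks, give unit $l$ probabilities proportional to $1+\tau w_l(\theta)$, with $\tau>0$ small. Add independent $\mathcal N(0,\gamma)$ noise to every continuous variable. Multiplied by the normalizing constants, $E(Y^k)$ is a polynomial of degree at most $h$ in $\tau$ and at most $k/2$ in $\gamma$. Its coefficient of $\tau^h\gamma^0$ is $\sigma$. Interpolation recovers this coefficient from polynomially many networks whose parameters have polynomial length.

The supposed algorithm would thus decide satisfiability in time $c^{2pn/b}$ times a polynomial, for every fixed $\kappa$. The number $c^{2p/b}$ is less than 2 and does not depend on $\kappa$. This contradicts SETH. ∎

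## 6. FURTHER REMARKS

The proof of Theorem 1 uses normality only for the observed and upstream variables. The other errors may have any distributions with $k$ finite moments, including degenerate ones.

The scheme returns moments, not mixture densities. The covering condition depends on which continuous variables are observed, so a new measurement may require enlarging the tree and repeating the initialization. Without a strong root, the cost can be exponential in $q$, although Theorems 3 and 4 show that this cannot be avoided in general. Coefficients may have either sign, and we have not analyzed rounding errors.

One gap remains. The message bound holds in every tree, but we attain the time base $\lambda_k$ only for chains. For branching trees, our results place the best base between $\lambda_k$ and $k+1$ under SETH. For variances this is between about 2.247 and 3.
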